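# Which hidden constraints can be learned?

Claude

*Autonomous unpublished manuscript*

We consider learning to generate decisions for optimization problems whose feasible set is hidden and changes with an auxiliary input. We restrict the possible shapes of this set, but assume nothing about how it depends on the input. We determine exactly which families of shapes, convex or not, allow in-sample feasibility and optimality to be converted into out-of-sample feasibility and optimality. The answer is a geometric quantity, the *transversal gap*, which equals the worst-case limiting excess probability of failure. When it vanishes, a rounded ensemble of neural generators does asymptotically as well on new instances as its members do on their training instances. For unions of $k$ convex sets in $\mathbb R^n$, which include mixed-integer and Value-at-Risk constraints, the rate is governed by $nd\log(kN)/N$, where $d$ is the dimension of the generator class and $N$ is the sample size. This is optimal up to logarithms for polynomially bounded $k$. No method that deploys a single generator has such a guarantee.

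# 1. Introduction

Consider a planner who faces a new optimization problem every day. She knows the objective, but the constraints reside with an expert who only accepts or rejects proposals. With the expert's help, she trains a model that produces acceptable, near-optimal decisions on past instances. Will tomorrow's decision be acceptable too?

Babier, Chan, Diamant and Mahmood (henceforth BCDM) formalized this problem in *Learning to optimize with hidden constraints*. Their algorithm, IPMAN, trains a feasibility classifier and uses it as a barrier to train a generator of decisions. Their out-of-sample result (their Theorem 3) leaves two difficulties. First, it controls the objective value of the generated decision, but not its feasibility. Second, its accuracy depends on how well the barrier approximates the feasible sets of unseen instances, and these sets may be far too complex to learn.

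A good decision rule can be simple even when the constraints are not. We therefore ask when feasibility and optimality can be guaranteed from the complexity of the generator alone.

## 1.1. Motivating application

BCDM study radiation therapy, where the input is a patient's image and the decision is a dose distribution. We have no model of how an oncologist's requirements vary with the image. We do know something about their form: many are convex, and others are dose–volume (Value-at-Risk) limits, which are not. This motivates restricting the shapes of feasible sets while leaving their dependence on the patient arbitrary.

## 1.2. Contribution

We run any training procedure on random subsamples and *round* the resulting distribution of decisions. The rounding makes no oracle calls on the new instance. Our contributions are the following.

1. **A characterization.** For every family of compact sets, the worst-case limiting excess failure probability equals the transversal gap (Theorem 1). No convexity, Helly property or VC bound is assumed for the family.
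2. **Rates for non-convex constraints.** For unions of $k$ convex sets, an in-sample failure rate $\eta$ becomes an out-of-sample rate of at most $\big(\sqrt\eta+6\sqrt{nd\ln(kN)/N}\big)^2$ (Theorem 2). The number of pieces may thus be exponential. In contrast, removing one fixed disc from convex sets makes learning impossible.
3. **Lower bounds.** The factors $n$ and $\log k$ are each necessary, even for a one-parameter generator (Theorem 3). Methods that output a single generator can fail with probability close to one at every sample size (Theorem 4).

The results concern sample complexity. We do not claim that the rounding is computationally efficient.

# 2. Background and related work

## 2.1. The operations research perspective

Bertsimas and Kallus (2020) note the difficulty of enforcing constraints on learned decision rules. The scenario approach gives a priori feasibility guarantees for constraints that are convex in the parameters (Calafiore and Campi 2005), and hence for linear decision rules. It extends to finite unions of convex programs (Mohajerin Esfahani et al. 2015).

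Guarantees for general nonlinear models use a VC bound on the constraints (Alamo et al. 2009, Lam and Li 2021) or a margin (Lauer 2023), or are a posteriori (Campi et al. 2018). Boero et al. (2026) study pointwise constraints through duality. Berger and Jungers (2025) show that the standard sufficient conditions for scenario algorithms to generalize are not necessary. To our knowledge, no characterization of the learnable families of constraints has been published.

## 2.2. The learning theory perspective

The closest methods come from adversarially robust classification. There, Montasser et al. (2019) showed that VC classes are learnable, but only by leaving the class. Montasser (2026) and Hanneke and Shaeiri (2026) obtained linear sample complexity through leave-one-out analyses of bagging (Breiman 1996). Our Proposition 1 borrows their device of fixing a worst-case witness for each example before drawing the subsample. With binary labels, one then takes a majority vote. Our task is to determine when anything can replace that vote. Hanneke et al. (2026) study learning with multiple correct answers, but place the complexity assumption on a class of answer sets.

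We also use ideas from discrete geometry. Our rounding is related to the one-sided approximants of Bukh and Nivasch (2017). Lemma 2 is a version of the test-set lemma of Matoušek (1992), and Lemma 3 is in the spirit of the same-type lemma of Bárány and Valtr (1998). Lemma EC.1 uses the classical interlacing of moment representations (Karlin and Studden 1966).

# 3. Optimization with an unmodeled feasible set

## 3.1. Notation

A *test of degree $r$* is a set $\{x\in\mathbb R^n : p(x)\ge0\}$, where $p$ is a polynomial of degree at most $r$. Tests of degree one are halfspaces. The *lift* of $x$ is its vector of $n_r=\binom{n+r}{r}-1$ nonconstant monomials of degree at most $r$, so that tests become halfspaces after lifting.

The *cells* of finitely many functions are the classes of points with the same sign vector in $\{+,-,0\}$. A random object is *simple* if it takes finitely many values. The letters $C$ and $c$ denote positive absolute constants.

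## 3.2. Problem setup

An input $u\sim\mathbb P_u$ defines the problem $\min\{f(x): x\in\mathcal X(u)\}$, with optimal value $f^*(u)$. A decision *succeeds* if it lies in a target set $Y(u)$. The main example is
$$Y(u)=\{x\in\mathcal X(u): f(x)\le f^*(u)+\epsilon\},\tag{1}$$
which demands exact feasibility and $\epsilon$-optimality. We make the following assumptions.

1. The input space $\mathcal U$ is countable. This serves only to avoid questions of measurability.
2. Every $Y(u)$ belongs to a known nonempty family $\mathcal Y$ of compact subsets of $\mathbb R^n$. The map $u\mapsto Y(u)$ is otherwise arbitrary.
3. We have a class $\mathcal F$ of generators $F:\mathcal U\to\mathbb R^n$.
4. We have a *training procedure* that maps each finite multiset of inputs to a member of $\mathcal F$. It may use past decisions, an oracle, or any other information about those instances. Its random seed, if any, is fixed.

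DEFINITION 1. Let $d_r(\mathcal F)$ be the VC dimension of the maps $(u,H)\mapsto\mathbf 1\{F(u)\in H\}$, $F\in\mathcal F$, where $H$ ranges over tests of degree $r$. The class $\mathcal F$ is *tame* if $d_r(\mathcal F)<\infty$ for every $r$.

Generators computed from $W$ real parameters by $t$ arithmetic operations and comparisons, such as ReLU networks, are tame and have $d_1=O(W(t+n))$ (Goldberg and Jerrum 1995). By Sauer's lemma, $\mathcal F$ produces at most $(m+1)^{d_r}$ patterns on any $m$ pairs $(u,H)$.

Let $u_1,\dots,u_N$ be the training inputs and $u_0$ a new input, all i.i.d. For an index set $T$, let $F_T$ be the generator trained on $\{u_i:i\in T\}$. The *in-sample failure rate* is
$$\eta=\mathbb P\{F_{T\cup\{0\}}(u_0)\notin Y(u_0)\},\qquad T\text{ a uniformly random subset of }\{1,\dots,N\}.$$
Equivalently, train on a uniformly random subset of $N+1$ instances, and divide the expected number of training failures by the expected subset size. If the procedure minimizes the number of training failures, then
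$$\eta\le\eta^*:=\inf_{F\in\mathcal F}\mathbb P_u\{F(u)\notin Y(u)\}.$$

For lower bounds, we allow much more than oracle access. A *learner* is any randomized rule that sees $u_0$ and the complete pairs $(u_i,Y(u_i))_{i=1}^N$, and returns a decision $\hat x$. The minimax excess failure probability is
$$\mathcal E_N(\mathcal F,\mathcal Y)=\inf_{\text{learners}}\ \sup_{\mathbb P_u,\ Y:\,\mathcal U\to\mathcal Y}\big[\mathbb P\{\hat x\notin Y(u_0)\}-\eta^*\big].$$
Probabilities include the training sample and any internal randomization.

## 3.3. The transversal gap

A *cluster* is a finite nonempty subset of $\mathbb R^n$. A test *splits* a cluster if it contains some, but not all, of its points.

DEFINITION 2. A simple random cluster $A$ is *$r$-indivisible* if every test of degree $r$ splits it with probability at most $1/r$. Let
$$\Gamma_r(\mathcal Y)=\sup\Big[\mathbb P\{Y\cap A\neq\emptyset\}-\max_{x\in\mathbb R^n}\mathbb P\{x\in Y\}\Big],$$
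where the supremum is over $r$-indivisible $A$ and simple random sets $Y\in\mathcal Y$ independent of $A$. These numbers lie in $[0,1]$ and are nonincreasing in $r$. The *transversal gap* is $\Gamma(\mathcal Y)=\lim_{r\to\infty}\Gamma_r(\mathcal Y)$.

An indivisible cluster usually looks like a single point to any fixed test. The gap measures how much better such a cluster is at hitting a random member of $\mathcal Y$ than an actual point. Its definition involves no inputs, generators or samples.

THEOREM 1. *Let $\mathcal Y$ be any nonempty family of compact subsets of $\mathbb R^n$.*

*(a) For every $r$ there is $m=m(n,r)$ such that, for every generator class and training procedure, the rounded ensemble $G$ of Section 4 satisfies*
$$\mathbb P\{G(u_0)\notin Y(u_0)\}\le\left(\sqrt\eta+\sqrt{\frac{4d_r(\mathcal F)\ln(m(N+1)+1)}{N+1}}\right)^2+\Gamma_r(\mathcal Y).$$

*(b) There is a tame class $\mathcal F$ with $d_1(\mathcal F)\le Cn$ such that $\mathcal E_N(\mathcal F,\mathcal Y)\ge\Gamma(\mathcal Y)$ for every $N$.*

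*Consequently,*
$$\max_{\mathcal F\ \mathrm{tame}}\ \lim_{N\to\infty}\mathcal E_N(\mathcal F,\mathcal Y)=\Gamma(\mathcal Y).$$
*In particular, every tame generator class is learnable under hidden constraints from $\mathcal Y$ if and only if $\Gamma(\mathcal Y)=0$.*

The consequence follows by minimizing training failures in (a), letting $N\to\infty$, and then letting $r\to\infty$. We prove (a) in Section 4 and (b) in Section 5.

REMARK 1. Suppose every member of $\mathcal Y$ is a Boolean combination of $m$ tests of degree $r$. Then $\Gamma_R\le m/R$ for $R\ge r$, because such a set can meet a cluster without containing it only if one of its tests splits the cluster. This recovers a case covered by uniform convergence. Section 6 treats families with zero gap for which uniform convergence fails.

REMARK 2. Let $\mathcal Y$ consist of the compact convex planar sets with the open unit disc removed. This family contains every finite subset of the unit circle. Place clusters of $b$ points on each of $2r^2$ disjoint closed arcs. A polynomial of degree $r$ either vanishes on the circle or has at most $2r$ zeros on it, so a uniformly chosen cluster is $r$-indivisible. Let $Y$ consist of one random point from each cluster. Then $\Gamma_r\ge1-1/b$ for all $b$, so $\Gamma=1$. A single known reverse-convex constraint can therefore destroy learnability.

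# 4. Rounded ensembles

## 4.1. Overview of the algorithm

Fix $r$ and $m$. For a finitely supported distribution $\mu$ on $\mathbb R^n$, define
$$\mu^*(Y)=\min\{\mu(\tilde Y):\ \tilde Y\supseteq Y\text{ is a Boolean combination of at most }m\text{ tests of degree }r\}.$$

DEFINITION 3. The family $\mathcal Y$ admits *$(r,m,\alpha)$-rounding* if, for every finitely supported $\mu$, there is a distribution $\pi_\mu$ on $\mathbb R^n$ such that $\pi_\mu(Y)\ge\mu^*(Y)-\alpha$ for all $Y\in\mathcal Y$.

Given a new input $u$, the rounded ensemble proceeds as follows.

1. Form the distribution $\mu$ of $F_T(u)$, where $T$ is a uniformly random subset of $\{1,\dots,N\}$.
2. Draw the decision $G(u)$ from $\pi_\mu$.

Every member of the ensemble may miss $Y(u)$. We will show that the ensemble nevertheless puts substantial mass on every set of bounded complexity containing $Y(u)$. Rounding converts this into membership in $Y(u)$ itself.

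## 4.2. Generalization to unseen instances

PROPOSITION 1. *If $\mathcal Y$ admits $(r,m,\alpha)$-rounding, then*
$$\mathbb P\{G(u_0)\notin Y(u_0)\}\le(\sqrt\eta+\sqrt\kappa)^2+\alpha,\qquad \kappa=\frac{4d_r(\mathcal F)\ln(m(N+1)+1)}{N+1}.$$

*Proof of Proposition 1.* Fix $u_0,\dots,u_N$, and let $T$ be a uniformly random subset of $\{0,\dots,N\}$. Let $\mu_i$ be the distribution of $F_T(u_i)$ given $i\notin T$, and let $\tilde Y_i$ attain $\mu_i^*(Y(u_i))$. These sets do not depend on the realization of $T$.

Put $e_i(F)=\mathbf 1\{F(u_i)\notin\tilde Y_i\}$. As $F$ ranges over $\mathcal F$, the vector $e(F)$ takes at most $\Pi=(m(N+1)+1)^{d_r}$ values. Let $\sigma_i=1$ if $i\notin T$ and $\sigma_i=-1$ otherwise. For every fixed binary vector $e$ and every $\lambda>0$,
$$\mathbb E\exp\sum_i(\lambda\sigma_i-\lambda^2/2)e_i\le1.$$
Summing over the possible vectors and applying Jensen's inequality gives
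$$\mathbb E\sum_i(\lambda\sigma_i-\lambda^2/2)\,e_i(F_T)\le\ln\Pi.$$

Now average over the inputs as well, and write
$$O=\mathbb E\sum_{i\notin T}e_i(F_T),\qquad I=\mathbb E\sum_{i\in T}e_i(F_T).$$
Then $\lambda(O-I)-\lambda^2(O+I)/2\le\ln\Pi$. If $O>I$, optimizing $\lambda$ gives $(O-I)^2\le2(O+I)\ln\Pi$. In either case,
$$\sqrt O\le\sqrt I+\sqrt{2\ln\Pi}.$$
Since $\tilde Y_i\supseteq Y(u_i)$, exchangeability gives $I\le(N+1)\eta/2$. It also gives
$$O=\frac{N+1}2\,\mathbb E\big[1-\mu_0^*(Y(u_0))\big]\ge\frac{N+1}2\big(\mathbb P\{G(u_0)\notin Y(u_0)\}-\alpha\big).$$
Combining these inequalities proves the claim. ∎

## 4.3. Rounding for an arbitrary family

LEMMA 1. *Suppose that $\mathbb E\,\mu^*(Y)\le\max_x\mathbb P\{x\in Y\}+\alpha$ for every finitely supported $\mu$ and every simple random $Y\in\mathcal Y$. Then $\mathcal Y$ admits $(r,m,\alpha)$-rounding.*

*Proof of Lemma 1.* Fix $\mu$ and a finite subfamily of $\mathcal Y$. Points have finitely many membership patterns in this subfamily. The minimax theorem, applied to the payoff $\mathbf 1\{x\in Y\}-\mu^*(Y)$, gives a distribution $\pi$ with $\pi(Y)\ge\mu^*(Y)-\alpha$ on the subfamily.

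The distributions on the one-point compactification of $\mathbb R^n$ form a weakly compact set. Each of these inequalities defines a closed subset, because $Y$ is compact. Hence one distribution satisfies all of them. Move any mass at infinity to the origin. ∎

LEMMA 2. *For every $s$ and $\varepsilon>0$ there is $m_0(s,\varepsilon)$ with the following property. For every finitely supported distribution $\mu$ on $\mathbb R^s$, there are at most $m_0$ affine functions such that, for every affine $h$, the cells on which the sign of $h$ is not constant have total mass at most $\varepsilon$.*

*Proof of Lemma 2.* The *conflict set* of affine functions $h_0,\dots,h_s$ consists of the points at which one of them is positive and another is negative. Conflict sets have VC dimension bounded in terms of $s$. By the $\varepsilon$-net theorem (Haussler and Welzl 1987), a set $Z$ of size bounded in terms of $s$ and $\varepsilon$ meets every conflict set of mass greater than $\varepsilon$. Add $s+1$ affinely independent points to $Z$. Select one affine function for each hyperplane spanned by points of $Z$.

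Given $h$, consider the affine functions that are nonnegative on $Z\cap\{h\ge0\}$ and nonpositive on $Z\cap\{h<0\}$. They form a pointed polyhedral cone containing $h$. Thus $h$ is a positive combination of at most $s+1$ extreme rays $h_i$. Each $h_i$ vanishes on $s$ affinely independent points of $Z$, so it is a multiple of a selected function.

The conflict set of the $h_i$ is a union of cells. It misses $Z$, so its mass is at most $\varepsilon$. On every other cell, the $h_i$ have constant signs with no two opposite, so the sign of $h$ is constant. ∎

*Proof of Theorem 1(a).* Fix $\mu$ and a simple random $Y\in\mathcal Y$. Apply Lemma 2 to the lift of $\mu$ with $\varepsilon=1/r$. This partitions $\mathbb R^n$ into cells determined by at most $m=2m_0(n_r,1/r)$ tests.

In each cell, choose a cluster that meets every possible value of $Y$ that the cell meets. Let $A$ be the cluster in the cell of an independent $\mu$-random point. By Lemma 2, $A$ is $r$-indivisible. The union of the cells that meet $Y$ contains $Y$, so
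$$\mathbb E\,\mu^*(Y)\le\mathbb P\{Y\cap A\ne\emptyset\}\le\max_x\mathbb P\{x\in Y\}+\Gamma_r(\mathcal Y).$$
Apply Lemma 1 and Proposition 1. ∎

# 5. The gap cannot be avoided

We now construct a tame class that can choose a point from a cluster separately at arbitrarily many inputs. Independent choices would give infinite dimension. We avoid this by letting each choice determine which cluster is used next, and by ordering the clusters suitably.

A *transversal* of clusters $A_1,\dots,A_K$ is a sequence with $a_i\in A_i$ for all $i$. The clusters form an *$r$-chain* if, for every $j\le r$, membership in any test of degree $j$ changes at most $2n_j+2$ times along any transversal. Repetitions of clusters are allowed. The next lemma is proved in EC.1.

LEMMA 3. *For all $n$, $K$ and $r$, there is $R$ such that the possible values of every $R$-indivisible random cluster include an $r$-chain of length $K$.*

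*Proof of Theorem 1(b).* Write $\Gamma=\Gamma(\mathcal Y)$.

**The class.** For each $L\ge1$, we build a finite ordered tree of depth $L$ with its own inputs $u_{L,1},\dots,u_{L,L}$. Suppose depth $i-1$ has been built and has $K$ nodes. Take $R$ from Lemma 3 for this $K$ and for $r=L$. Choose an $RL$-indivisible $A$ and an independent simple random $Y_i\in\mathcal Y$ with
$$\mathbb P\{Y_i\cap A\ne\emptyset\}\ge p_i+\Gamma-1/L,\qquad p_i=\max_x\mathbb P\{x\in Y_i\}.$$
With probability at least $1/L$, the cluster $A$ satisfies
$$\mathbb P\{Y_i\cap A\neq\emptyset\mid A\}\ge p_i+\Gamma-2/L.\tag{2}$$
Conditioned on this event, $A$ is $R$-indivisible. Hence there is an $L$-chain of $K$ clusters, each satisfying (2).

Assign these clusters to the $K$ nodes from left to right. Give each node one child for each point of its cluster, and label the child with that point. For a leaf $\theta$, let $F_\theta(u_{L,i})$ be the label of the node at depth $i$ on its path. Set $F_\theta=0$ at the inputs of other trees. The class $\mathcal F$ consists of all these generators, over all $L$.

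**Tameness.** Fix $m$ pairs $(u,H)$ with tests of degree $j$, and consider a tree with $L\ge j$. A test at $u_{L,i}$ gives each node at depth $i-1$ a status: its cluster is inside, outside, or split. At most $2n_j+3$ clusters are split, since a transversal can alternate on them. The status therefore changes at most $6n_j+8$ times from left to right. Thus the leaves fall into $O(mn_j)$ intervals, on each of which the statuses of their ancestors are constant. Call a node *special* if one of the tests at its level splits its cluster. There are $O(mn_j)$ special nodes.

The pattern of a leaf is determined by three pieces of information:

- its interval;
- its deepest special ancestor $v$, if there is one;
- the membership pattern, in the $m$ tests, of the label of the next node after $v$ on its path.

Indeed, the interval settles every test whose status is not split, and $v$ determines the choices at all higher special ancestors. The last item has at most $\sum_{t\le n_j}\binom mt$ values, the standard bound for $m$ halfspaces in $\mathbb R^{n_j}$.

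At most $m$ trees contain a tested input, and the other trees together contribute one pattern. The trees with $L<j$ have finitely many leaves in total. The number of patterns is therefore at most
$$Cm^3n_j^2\sum_{t\le n_j}\binom mt+c_j,$$
where $c_j$ does not depend on $m$ and $c_1=0$. This is less than $2^m$ for large $m$, so $\mathcal F$ is tame. For $j=1$, it gives $d_1\le Cn$.

**Hardness.** Let $\mathbb P_u$ be uniform on $u_{L,1},\dots,u_{L,L}$, and draw the targets $Y(u_{L,i})=Y_i$ independently. Descend the tree, choosing at step $i$ a child whose label lies in $Y_i$ whenever one exists. The current node depends only on earlier targets. By (2), the resulting generator has expected success rate at least $\bar p+\Gamma-2/L$, where $\bar p$ is the average of the $p_i$.

If the new input $u_{L,i}$ is absent from the training sample, then any learner's decision is independent of $Y_i$. The learner's expected success rate is therefore at most $\bar p+N/L$. For some realization of the targets, its excess failure probability is at least $\Gamma-(N+2)/L$. Let $L\to\infty$. ∎

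# 6. Piecewise convex constraints

Let $\mathcal C_k$ be the family of unions of at most $k$ compact convex sets in $\mathbb R^n$. The pieces are arbitrary and may change with the input. If $f$ is convex and $\mathcal X(u)\in\mathcal C_k$, then the target (1) also belongs to $\mathcal C_k$.

## 6.1. Out-of-sample feasibility and optimality

THEOREM 2. *Let $d=d_1(\mathcal F)\ge1$ and $N\ge2$. For every training procedure, there is a rounded ensemble $G$ such that, for all $\mathbb P_u$ and all target maps $Y:\mathcal U\to\mathcal C_k$,*
$$\mathbb P\{G(u_0)\notin Y(u_0)\}\le\left(\sqrt\eta+6\sqrt{\frac{nd\ln(kN)}N}\right)^2.$$
*In particular, $\Gamma(\mathcal C_k)=0$.*

The same $G$ serves all target maps, each with its own $\eta$. It therefore transfers in-sample performance simultaneously for feasibility and for every optimality tolerance in (1). The proof rests on a sharper rounding.

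LEMMA 4. *For every $M\ge2$, the family $\mathcal C_k$ admits $(1,k(kM)^n,\alpha)$-rounding with*
$$\alpha=\frac nM+\sqrt{\frac{n\ln(kM)}{2M}}.$$

*Proof of Lemma 4.* We verify the hypothesis of Lemma 1. Let $Y_1,\dots,Y_M$ be independent copies of a simple random $Y\in\mathcal C_k$, each written as a union of $k$ possibly empty convex pieces. Put
$$p=\max_x\mathbb P\{x\in Y\},\qquad S=\max_x\#\{j:x\in Y_j\}.$$

We first enlarge the pieces to polyhedra without creating new intersections. Suppose nonempty compact convex sets $P_1,\dots,P_t$ have no common point. Strictly separating their product from the diagonal subspace gives vectors $a_i$ with $\sum_ia_i=0$ and $\sum_ib_i<0$, where $b_i=\max_{x\in P_i}a_i^{\mathsf T}x$. The halfspaces $\{a_i^{\mathsf T}x\le b_i\}\supseteq P_i$ then have no common point.

Choose such halfspaces for every collection of at most $n+1$ nonempty pieces with empty intersection. Replace each nonempty piece by the intersection of the halfspaces assigned to it, of which there are at most $(kM)^n$. This gives sets $\tilde Y_j\supseteq Y_j$, each built from at most $k(kM)^n$ halfspaces.

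If some enlarged pieces share a point, then any $n+1$ or fewer of the corresponding original pieces share a point. By Helly's theorem, all of those original pieces do. Hence no point lies in more than $S$ of the $\tilde Y_j$. Integrating against $\mu$ gives
$$\sum_j\mu^*(Y_j)\le\sum_j\mu(\tilde Y_j)\le S.\tag{3}$$

It remains to bound $\mathbb ES$. The lexicographic minimum of a nonempty finite intersection of compact convex sets in $\mathbb R^n$ is also the lexicographic minimum of the intersection of at most $n$ of them (Matoušek 2002, Lemma 8.1.2). Thus $S$ is attained at one of $(kM)^n$ candidate points, indexed by $n$-tuples of pieces. We use the origin as the candidate when a tuple has empty intersection.

Each candidate depends on at most $n$ of the $Y_j$. Given those, it belongs to each remaining set independently with probability at most $p$. Hoeffding's lemma and the maximal inequality give
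$$\mathbb ES\le n+Mp+\sqrt{Mn\ln(kM)/2}.$$
Take expectations in (3) and divide by $M$. ∎

*Proof of Theorem 2.* The bound is trivial if $N<n$. Otherwise take $M=kN^6$. Since $\ln(kM)\le2\sqrt M$, Lemma 4 gives $\alpha\le2/N$. Also $m(N+1)+1\le(kN)^{8n}$, so Proposition 1 applies with
$$\kappa+\alpha\le\frac{32nd\ln(kN)+2}{N}\le\frac{36nd\ln(kN)}N.$$
Now use $(\sqrt\eta+\sqrt\kappa)^2+\alpha\le(\sqrt\eta+\sqrt{\kappa+\alpha})^2$. The last claim follows from Theorem 1(b). ∎

## 6.2. Optimality of the rate

Let $\gamma(t)=(t,t^2,\dots,t^n)$. Both of the following results use generators with values on this curve. Their proofs are in EC.2.

THEOREM 3. *For all $n,k,W\ge1$, there is a class with $W$ real parameters and $d_1\le CW\ln(2n)$ with the following property. For every $N\ge1$, every $\eta_0\in[0,1/2]$ and every learner, some problem with targets in $\mathcal C_k$ has $\eta^*\le\eta_0$ and*
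$$\mathbb P\{\hat x\notin Y(u_0)\}\ge\eta^*+c\big(\sqrt{\eta_0\zeta}+\zeta\big),\qquad\zeta=\min\Big\{1,\frac{(n+\ln k)W}N\Big\}.$$

Both error terms of Theorem 2 are therefore optimal up to logarithmic factors when $k$ is polynomial in $N$, and also when $n$ is fixed. When $n$ and $\ln k$ are both large, the upper bound has their product and the lower bound their sum. We have not closed this gap.

THEOREM 4. *Let $n\ge2$, and let $\mathcal F$ consist of the constant generators $\gamma(\theta)$, $\theta\in\mathbb R$. Consider any learner whose decision is a convex combination of at most $n/2$ outputs of generators in $\mathcal F$. For every $N$ and $\beta>0$, there is a problem whose targets are convex bodies, with $\eta^*=0$, on which the learner fails with probability at least $1-\beta$.*

This class has $d_1=O(\log n)$ and is learnable by Theorem 2. Thus a bound on a single trained generator, of the kind BCDM prove for objective values, cannot hold for exact feasibility under arbitrary convex constraints.

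## 6.3. Consequences for treatment planning

Suppose doses lie in a box, and an oncologist imposes any number of closed convex criteria together with at most $J$ dose–volume limits. Each such limit requires a given fraction of the voxels in a structure to meet a threshold, so it is a union of at most $2^n$ polyhedra. Hence $\log_2k\le Jn$.

Suppose also that training produces feasible, $\epsilon$-optimal doses on its own patients. By Theorem 2, $\tilde O((J+1)n^2d/\beta)$ patients then suffice to obtain such a dose for a new patient with probability $1-\beta$. This holds however the criteria depend on the patient. The bound is polynomial, although it is not numerically useful at full voxel resolution.

Likewise, $p$ integer variables with $B$ possible values each add $p\ln B$ to $\ln k$. Excluding the interior of a polytope with $t$ facets adds only $\ln t$. By Remark 2, excluding a disc has no finite cost of this kind.

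# 7. Conclusion

Hidden constraints need not be learned in order to be satisfied. The transversal gap determines exactly which families of shapes allow every tame generator class to be learned. It vanishes for unions of convex sets, where the sample complexity grows only logarithmically with the number of pieces.

Our ensemble uses all subsamples of the data, and its rounding comes from a minimax argument. Finding efficient implementations is the main remaining problem.

# Electronic Companion

## EC.1. Proof of the chain lemma (Lemma 3)

Identify points with their lifts in $\mathbb R^s$, where $s=n_r$. We choose $K'$ large, then $\varepsilon$ small, and then $R\ge r$ large, each depending only on $n$, $K$ and $r$. Let $A$ be $R$-indivisible.

**Step 1: Enclose the clusters in simplices.** Choose a representative $a=a(A)\in A$. Apply Lemma 2 to the distribution of $a$ with parameter $\varepsilon$. Add the facet functions of a simplex whose interior contains all possible clusters.

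The closure of the cell containing $a$ is then a polytope. Its vertices belong to the vertex set $\mathcal V$ of the arrangement, whose size is bounded in terms of $s$ and $\varepsilon$. By Carathéodory's theorem, $a$ lies in the relative interior of a simplex spanned by a set $V$ of vertices of this polytope. If an affine function takes both strict signs on $V$, then it does so on the cell. Therefore, for every fixed affine $h$,
$$\mathbb P\{h\text{ takes a positive and a negative value on }V\}\le\varepsilon.\tag{EC.1}$$

There are at most $|\mathcal V|^{s+1}$ possible sets $V$. The relative interior of each such simplex is specified by the signs of $s+1$ affine functions, namely the barycentric coordinates of an affine basis extending $V$. If none of the corresponding tests $\{\pm h\ge0\}$ splits $A$, then
$$A\subseteq\operatorname{relint}\operatorname{conv}V.\tag{EC.2}$$
For large $R$, this holds with probability at least $1-1/(4K')$.

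**Step 2: Make all transversals equivalent.** Draw independent copies $(A_i,a_i,V_i)$ for $i\le K'$. Let $\phi(x_1,\dots,x_{K'})$ be a minor of the matrix with columns $(1,x_i)$. It is affine in each argument separately.

Fix $i$, and set every other argument $x_l$ to a member of $V_l\cup\{a_l\}$. By independence and (EC.1), the resulting function of $x_i$ takes both strict signs on $V_i$ with probability at most $\varepsilon$. The number of choices of $\phi$, of $i$ and of the other arguments is bounded in terms of $s$ and $K'$. For small $\varepsilon$, there is thus an outcome in which no such conflict occurs and (EC.2) holds for every $i$. Fix that outcome.

Suppose $\phi(a_1,\dots,a_{K'})\ge0$. The point $a_1$ is a strictly positive convex combination of $V_1$, and there is no conflict. Hence $\phi$ remains nonnegative when $a_1$ is replaced by any vertex in $V_1$. Repeating this for each argument shows that $\phi\ge0$ on $V_1\times\dots\times V_{K'}$. The same reasoning applies to $-\phi$.

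By (EC.2), the value of $\phi$ at any transversal is a strictly positive combination of its values at these vertex tuples. Thus every minor has the same sign on all transversals.

**Step 3: Apply Ramsey's theorem.** Fix $j\le r$, and keep only the $n_j+1$ rows of degree at most $j$. Any $n_j+2$ columns contain a minimal dependent set. The signs of the minors determine which sets are minimally dependent. By Cramer's rule, they also determine the signs of the coefficients in such a dependence.

We may therefore color each $(n_j+2)$-subset of indices by a nonzero sign vector that is the sign vector of a dependence for *every* transversal. Apply Ramsey's theorem successively for $j=1,\dots,r$. If $K'$ is large enough, we obtain $K$ indices on which every coloring is constant.

Suppose a test $\{p\ge0\}$ of degree $j$ changed at least $2n_j+3$ times along a transversal $(x_i)$ of these clusters. An alternating sequence of length $2(n_j+2)$ contains every binary pattern of length $n_j+2$. We could therefore select $n_j+2$ points with a dependence $(c_i)$ such that $p(x_i)\ge0$ wherever $c_i>0$, and $p(x_i)<0$ wherever $c_i<0$. Some $c_i$ is negative, because the coefficients sum to zero. Then $\sum_ic_ip(x_i)>0$, whereas the dependence forces this sum to vanish. The $K$ clusters thus form an $r$-chain. ∎

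## EC.2. Proofs of the lower bounds (Theorems 3 and 4)

Consider the complete binary tree of depth $L$, with leaves $1,\dots,2^L$ from left to right. A *rooted subtree* is a set of internal nodes closed under taking parents. There are at most $4^L$ rooted subtrees of size $L$.

LEMMA EC.1. *Let $L=\max\{1,\lfloor\log_2k\rfloor,\lfloor n/14\rfloor\}$. To each nonempty set $S$ of leaves, one can assign a set $Y_S\in\mathcal C_k$ containing $\gamma(S)$ so that the following holds. For every $x\in\mathbb R^n$, there is a rooted subtree of size $L$, with a required child for each of its nodes, such that $x\in Y_S$ only if $S$ contains a leaf at or below every required child.*

*Proof of Lemma EC.1.* If $2^L\le k$, take $Y_S=\gamma(S)$. For $x=\gamma(\theta)$ with $\theta$ a leaf, use the path to $\theta$. No other point belongs to any $Y_S$.

Otherwise take $Y_S=\operatorname{conv}\gamma(S)$. If $L=1$, then $x$ misses one of $Y_{\{1\}}$ and $Y_{\{2\}}$, and we require the other leaf. It remains to treat $L=\lfloor n/14\rfloor$ with $n\ge14$.

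Let $\ell=\lfloor(n+1)/2\rfloor$. A *representation* of $x$ is a distribution on the leaves whose first $2\ell-1$ moments are $x_1,\dots,x_{2\ell-1}$. If $x\in Y_S$, then some representation is supported on $S$. If there is no representation, the claim is vacuous. If there is exactly one, use the path to a leaf in its support. Suppose there are several, which by Vandermonde independence requires $2^L\ge2\ell+1$.

Let $w$ be a representation that minimizes the moment of order $2\ell$. Its moment vector lies on a lower facet of the convex hull of the points $(t,\dots,t^{2\ell})$, $t=1,\dots,2^L$. This facet gives a monic polynomial of degree $2\ell$ that is nonnegative on the leaves and vanishes at $2\ell$ of them, including the support of $w$. The polynomial is negative between its first and second roots, between its third and fourth roots, and so on. Hence $w$ is supported on $\ell$ disjoint pairs $\{t_j,t_j+1\}$, with $t_1<\dots<t_\ell$.

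Let $w'$ be any other representation. The vector $w'-w$ annihilates all polynomials of degree at most $2\ell-1$. Its nonzero entries therefore change sign at least $2\ell$ times, since otherwise such a polynomial could match their signs. In particular, they have at least $\ell$ negative runs.

Negative entries occur only within the $\ell$ pairs, and each pair meets at most one negative run. So each pair contains its own negative run, and a positive entry lies between consecutive runs. It follows that every representation, including $w$, puts positive mass on each interval $[t_j,t_{j+1}+1]$.

The intervals with odd $j$ are disjoint, and there are $\lfloor\ell/2\rfloor$ of them. Their lowest common ancestors are distinct, because an interval with lowest common ancestor $v$ contains the last leaf of the left subtree of $v$.

Call a node *essential* if every representation puts mass at or below it. We have found $\lfloor\ell/2\rfloor$ essential nodes. The nodes with an essential child form a rooted subtree of size at least
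$$(\lfloor\ell/2\rfloor-1)/2\ge(n-6)/8\ge L.$$
Prune it to size $L$, and require an essential child of each remaining node. ∎

*Proof of Theorem 3.* Inputs are pairs $(a,s)$ with $a\in\{1,\dots,W\}$ and $s\in\mathbb N$. Let $F_\theta(a,s)=\gamma(\theta_a)$ for $\theta\in\mathbb R^W$. If $m_a$ halfspaces are tested in block $a$, they produce at most $2nm_a+1$ patterns as $\theta_a$ varies. Thus $m$ halfspaces in total produce at most $(2nm/W+1)^W$ patterns, which gives $d_1\le CW\ln(2n)$.

**The problem.** Take $W$ copies of the tree in Lemma EC.1, and set
$$\zeta_0=\min\Big\{\frac12,\frac{LW}{4096N}\Big\},\qquad q=\frac{\max\{\eta_0,\zeta_0\}}L,\qquad\rho=\sqrt{\frac{\zeta_0}{qL}}.$$
At every internal node $v$, place an independent uniform pointer $\sigma_v\in\{-1,1\}$ to one of its children. Let $\theta_a^*$ be the leaf reached by following the pointers in tree $a$.

Let $\mathbb P_u$ be uniform on the inputs with $s\le J$. For each input $(a,s)$, independently mark each internal node of tree $a$ with probability $q$. A mark names a child, and it agrees with the pointer with probability $(1+\rho)/2$. The target is $Y_S$, where $S$ is the nonempty set of leaves whose paths obey every mark they meet.

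We reveal all marks of the training instances to the learner. We will let $J\to\infty$, so we may ignore the event that two of the $N+1$ sampled inputs coincide. Define
$$\psi(b)=\big(1-q(1-\rho b)/2\big)^L.$$
The generator $F_{\theta^*}$ has expected success rate at least $\psi(1)$.

**The learner.** Given the data, the pointers are independent. Let $b_v=|\mathbb E[\sigma_v\mid\text{data}]|$. At each node of the subtree associated with the learner's decision, the new instance has a mark against the required child with probability at least $q(1-\rho b_v)/2$. By independence and the AM–GM inequality, the decision succeeds with probability at most $\psi(\bar b)$, where $\bar b\le1$ is the average of $b_v$ over that subtree.

Condition on the number $N_a$ of training inputs in each block. At least half of the blocks have $N_a\le2N/W$. Fix such a block. The two laws of one observation at a node, corresponding to the two values of its pointer, have Hellinger affinity
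$$1-q+q\sqrt{1-\rho^2}\ge1-q\rho^2.$$
The affinity of $N_a$ observations equals $\mathbb E\sqrt{1-b_v^2}$, so this expectation is at least $1-N_aq\rho^2$. Since $1-\sqrt3/2>1/8$, Markov's inequality gives
$$\mathbb P\{b_v>1/2\}\le8N_aq\rho^2\le1/256.$$
These events are independent across nodes. The probability that some rooted subtree of size $L$ has at least $L/2$ such nodes is therefore at most
$$4^L\,2^L\,256^{-L/2}\le1/2.$$
Otherwise, every decision has $\bar b\le3/4$.

Since $qL\le1$, we have $\psi'\ge Lq\rho/4$ on $[0,1]$. The expected excess failure probability is thus at least
$$\frac14\big(\psi(1)-\psi(3/4)\big)\ge\frac{Lq\rho}{64}=\frac{\sqrt{\zeta_0\max\{\eta_0,\zeta_0\}}}{64},$$
up to an error that vanishes as $J\to\infty$.

**The benchmark.** If $\eta_0\le\zeta_0$, then $\rho=1$ and $F_{\theta^*}$ never fails. Otherwise its expected failure rate is at most $Lq/2=\eta_0/2$, conditionally on any choice of pointers. By the law of large numbers, $\eta^*\le\eta_0$ with probability tending to one as $J\to\infty$. The excess is bounded, so some realization has both $\eta^*\le\eta_0$ and excess at least $Lq\rho/65$. Finally, $\zeta_0\ge c\zeta$. ∎

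*Proof of Theorem 4.* Use the same pointers and marks, with $W=1$, $\rho=1$, $q=1/(256N)$ and an arbitrary depth $L$. Let the target be $\operatorname{conv}(\gamma(S)\cup B)$, where $B$ is a closed ball in the interior of $\operatorname{conv}\gamma([0,1])$. Then $\eta^*=0$.

Suppose the decision is a convex combination of $\gamma(t_1),\dots,\gamma(t_j)$, with $j\le n/2$. The polynomial $\prod_i(t-t_i)^2$ equals $h(\gamma(t))$ for a nonconstant affine function $h$. This function is nonnegative on the curve, positive on $B$, and zero at the decision. The decision can therefore succeed only if some $t_i$ belongs to $S$.

Each node is marked in the training data with probability at most $1/256$, independently of the other nodes. Except with probability $2^L2^L256^{-L/2}=4^{-L}$, every root-to-leaf path has at least $L/2$ nodes whose pointers remain unseen. At each of these nodes, the new instance excludes the path independently with probability $q/2$.

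As $J\to\infty$, the learner's expected success probability is thus asymptotically at most
$$4^{-L}+\frac n2\Big(1-\frac q2\Big)^{L/2}.$$
Choose $L$, and then $J$, so that the expected success probability is below $\beta$. Some realization of the targets has the required property. ∎
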